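\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Global Convergence Criteria and Finite Therapy\\
for the Wodarz--Nowak HIV Model with Long-Lived Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Wodarz--Nowak model of HIV infection with incubation and pharmacological delays. We assume that a nondegenerate state of immune control exists and that memory cells live at least as long as helper and effector cells. Without delay, this state attracts all positive solutions if and only if it is the only positive equilibrium. One further explicit inequality gives global attraction for every delay. In the bistable case without delay, every positive solution converges to an equilibrium, under explicit rate and separation conditions that the original parameter values satisfy. For arbitrary delays and a sufficiently effective drug, a single finite therapy, tapered or bang-bang, establishes permanent immune control from any given compact set of positive initial data. Without incubation delay we find the exact efficacy required. Below it, no schedule succeeds when the initial immune response is small.
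\end{abstract}

\noindent\textbf{MOS subject classification:} 34D23; 34K20; 92D30; 93C23.

\section{Introduction}

A central use of cell-level models of human immunodeficiency virus (HIV) infection is to decide whether a limited course of drugs can leave the immune system in control of the virus. Rocha, Silva and Torres \cite{RST} added incubation and pharmacological delays to the model of Culshaw, Ruan and Spiteri \cite{CRS}, studied local stability, and computed bang-bang therapies aimed at strengthening the immune response. That model simplifies an earlier one of Wodarz and Nowak \cite{WN}, whose variables are uninfected $CD4^+$ T cells $x$, infected cells $y$, precursor (memory) cytotoxic T lymphocytes (CTL) $w$, and CTL effectors $z$. Uninfected cells are supplied at rate $\lambda$, and $d,a,b,h$ are the four death rates. Infection occurs at rate $\beta xy$ and killing at rate $pyz$. Precursors proliferate at rate $cxyw$ and become effectors at rate $cqyw$:
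\begin{equation}\label{wn}
\begin{cases}
\dot x=\lambda-dx-\beta xy,\\
\dot y=\beta xy-ay-pyz,\\
\dot w=cxyw-cqyw-bw,\\
\dot z=cqyw-hz.
\end{cases}
\end{equation}
Unlike its simplification, \eqref{wn} can be bistable: a state of immune control and a state without CTL can be stable together. This is what allows a temporary therapy to have a permanent effect.

For this reason \eqref{wn} and its extensions became test problems for therapy design \cite{CA,SJCS,ZT}; see also \cite{KBKW}. Local stability and bifurcations of a variant are treated in \cite{YHJ}. Global results are known for models without immune response and for many with a single CTL population \cite{Kor,LS,SWW,WL}, but we know of none for the state of immune control in \eqref{wn}. Local analysis leaves open whether large oscillations can persist, and from which initial states therapy can succeed.

We address both questions when memory is long-lived, $b\le\min\{d,h\}$, and a nondegenerate state of immune control exists (Section~\ref{sec:model}). This state is then locally stable for every incubation delay (Section~\ref{sec:local}). Our main results are global (Section~\ref{sec:global}). Without delay, it attracts all positive solutions exactly when there is no second positive equilibrium, and inequality \eqref{D} extends the attraction to all delays. With a second positive equilibrium, no delay, and the explicit conditions \eqref{S}, every positive solution still converges. The proofs use Volterra functions of the $CD4^+$ \emph{deficit} and of a monomial that is conserved in the absence of virus. In the bistable case we take the minimum of three functions of this kind.

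We then show that, for any delays and a sufficiently effective drug, one finite schedule gives permanent control from any given compact set of positive initial data. Without incubation delay we determine the least efficacy for which this is possible, and interruptions cannot lower it (Section~\ref{sec:control}). The hypotheses are checked for the original parameter values in Section~\ref{sec:example}. Section~\ref{sec:conc} lists what remains open.

\section{Model with time delay $\tau$}\label{sec:model}

All parameters are positive. With an incubation delay $\tau\ge0$ inserted as in \cite{RST}, the second equation of \eqref{wn} becomes
\begin{equation}\label{delay}
\dot y(t)=\beta x(t-\tau)y(t-\tau)-ay(t)-py(t)z(t).
\end{equation}
Initial data belong to $C([-\tau,0],[0,\infty)^4)$. We call them, and their solutions, \emph{positive} if $y(0)>0$ and $w(0)>0$. Since $x$ is bounded and $y,w,z$ successively satisfy linear differential inequalities, solutions exist for all $t\ge0$. All components of a positive solution are positive for $t>0$.

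Put $x_0=\lambda/d$. The equilibria without CTL are $E_0=(x_0,0,0,0)$ and
\[
E_1=(x_1,y_1,0,0)=\Bigl(\frac a\beta,\ \frac\lambda a-\frac d\beta,\ 0,\ 0\Bigr).
\]
At any other equilibrium,
\begin{equation}\label{roots}
c(x-q)(\lambda-dx)=b\beta x.
\end{equation}
If $\sqrt{c\lambda}>\sqrt{cdq}+\sqrt{b\beta}$, this equation has roots $q<x_3<\sqrt{qx_0}<x_2<x_0$. They give $E_i=(x_i,y_i,w_i,z_i)$, $i=2,3$, where
\[
y_i=\frac{b}{c(x_i-q)},\qquad z_i=\frac{\beta x_i-a}{p},\qquad w_i=\frac{hz_i}{cqy_i}.
\]
The state of \emph{immune control} is $E_2$. Our standing hypothesis is
\begin{equation}\label{H}\tag{H}
b\le\min\{d,h\},\qquad \sqrt{c\lambda}>\sqrt{cdq}+\sqrt{b\beta},\qquad z_2>0.
\end{equation}
The equilibrium $E_3$ is positive exactly when $z_3>0$.

Two further conditions are used where stated. The first, which implies $z_3<0$, is
\begin{equation}\label{D}\tag{D}
(a/\beta-x_3)\,x_0\ge(x_0-x_2)(x_2-x_3).
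\end{equation}
The second concerns the case $z_3>0$. With $\vartheta=c\lambda/(\beta d)$, it reads
\begin{equation}\label{S}\tag{S}
\begin{gathered}
a\ge d,\qquad h\ge9b,\qquad \vartheta\le4,\\
\frac{x_0-x_2}{x_0-x_3}\le\frac1{10},\qquad
\min\Bigl\{\frac{z_2}{z_3},\frac{y_3}{y_2}\Bigr\}\ge3e^{3\vartheta/2}+9.
\end{gathered}
\end{equation}

A constant drug dose lowers $\beta$, with the following effect.

\begin{lemma}\label{lem:dose}
Assume \eqref{H}. The equation $c(x-q)(\lambda-dx)=ab$ has two roots $x^-<x^+$, and $z_3\le0$ if and only if $\beta\le a/x^-$. Moreover, $\beta>a/x^+$, and \eqref{H} remains true when $\beta$ is replaced by any $\beta'\in(a/x^+,\beta]$. Condition \eqref{D} holds for such $\beta'$ close to $a/x^+$.
\end{lemma}

\begin{proof}
By \eqref{roots}, $z_2>0$ means that $c(x_2-q)(\lambda-dx_2)>ab$, that is, $x^\pm$ exist and $x^-<x_2<x^+$. In particular $a/\beta<x_2<x^+$. Hence $z_3\le0$ if and only if $a/\beta$ lies between the roots of \eqref{roots}, which is equivalent to $a/\beta\ge x^-$. As $\beta'$ decreases, $x_2$ increases, and it reaches $x^+$ at $\beta'=a/x^+$. There $a/\beta'=x_2$, so \eqref{D} holds strictly.
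\end{proof}

In the proofs of Sections~\ref{sec:local} and~\ref{sec:global} we use the variables $\beta x$, $\beta y$, $pcqw/\beta$, $pz$ and the parameters $\beta x_0$, $c/\beta^2$, $\beta q$, keeping the old names. The system becomes
\begin{equation}\label{sc}
\begin{aligned}
\dot x&=d(x_0-x)-xy, & \dot y&=x(t-\tau)y(t-\tau)-(a+z)y,\\
\dot w&=\bigl(cy(x-q)-b\bigr)w, & \dot z&=yw-hz.
\end{aligned}
\end{equation}
Now $z_i=x_i-a$ and $\vartheta=cx_0$, while \eqref{D} reads $-z_3x_0\ge(x_0-x_2)(x_2-x_3)$.

\section{Local asymptotic stability}\label{sec:local}

\begin{theorem}\label{thm:local}
Assume \eqref{H} and let $\tau\ge0$. (i) $E_2$ is locally exponentially stable. (ii) If $z_3>0$, then $E_3$ is hyperbolic and unstable.
\end{theorem}

\begin{proof}
Let $\mu=d+y_i=dx_0/x_i$. In relative deviations from $E_i$, the linearization is
\begin{align*}
\dot X&=-\mu X-y_iY, & \dot Y&=x_i\bigl(X(t-\tau)+Y(t-\tau)-Y\bigr)-z_iZ,\\
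\dot W&=bY+cx_iy_iX, & \dot Z&=h(Y+W-Z).
\end{align*}
Its characteristic function is $s(s+h)(s+\mu)F(s)$, where
\[
F(s)=s+x_i+z_iG(s)-x_ie^{-s\tau}\frac{s+d}{s+\mu},\quad
G(s)=\frac{h(s+b)}{s(s+h)}-\frac{hcx_iy_i^2}{s(s+h)(s+\mu)}.
\]
The residue of $G$ at $0$ is $\rho_i=cdy_i(x_i^2-qx_0)/(\mu x_i)$. Thus $\rho_2>0>\rho_3$, and $0$ is not a characteristic root. At a purely imaginary $s\ne0$,
\[
\operatorname{Re}G(s)=\frac{h(h-b)}{h^2+|s|^2}
+\frac{hcx_iy_i^2(h+\mu)}{(h^2+|s|^2)(\mu^2+|s|^2)}>0.
\]
Since $|s+d|<|s+\mu|$ for $\operatorname{Re}s\ge0$, we have $\operatorname{Re}F(s)>0$ whenever $\operatorname{Re}s\ge0$ and $\operatorname{Re}G(s)\ge0$. In particular, there are no imaginary roots.

(i) The function $G(s)-\rho_2/s$ is holomorphic on the closed right half-plane, vanishes at infinity, and has nonnegative real part on the imaginary axis. By the minimum principle, $\operatorname{Re}G\ge0$ on the half-plane, so $F$ has no zeros there.

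(ii) On the positive real axis, $F(0+)=-\infty$ and $F(+\infty)=+\infty$.
\end{proof}

\section{Global dynamics}\label{sec:global}

\subsection{Lyapunov functions}

Assume \eqref{H}. In this subsection $\tau=0$, $0<x<x_0$ and $y,w,z>0$. We take $\{i,j\}=\{2,3\}$, allowing $i=3$ only if $z_3>0$. Write
\[
v=x_0-x,\qquad T=\frac{x}{dv},\qquad R=\frac{w}{hz},\qquad
\mathcal D=\frac1y\frac{\mathrm d}{\mathrm dt}.
\]
At $E_i$ we have $v=v_i:=x_0-x_i$ and $T=R=T_i:=1/y_i$. Put $\Delta=z_2-z_3=v_3-v_2$. Then
\begin{equation}\label{basic}
\begin{aligned}
\mathcal D\ln v&=d(T-1/y), & \mathcal Dy&=(v_i-v)+(z_i-z),\\
\mathcal D\ln z&=h(R-1/y), & \mathcal D\ln w&=c(x-q)-b/y.
\end{aligned}
\end{equation}
Let $H(s,\bar s)=s-\bar s-\bar s\ln(s/\bar s)$ be the Volterra function, and define
\[
U_i=T_iH(y,y_i)+\frac{H(v,v_i)}d+\frac{H(z,z_i)}h.
\]
The terms in $1/y$ cancel, leaving
\begin{equation}\label{U}
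\mathcal DU_i=(R-T_i)(z-z_i)-\delta_i,\qquad
\delta_i:=(v_i-v)(T-T_i)=\frac{x_0}{d}\,\frac{(v-v_i)^2}{vv_i}.
\end{equation}
For $P=\ln w-\frac bd\ln v$ and $Q=\frac1h\ln z-\frac1d\ln v$ we get
\begin{equation}\label{PQ}
\mathcal DP=c(x-q)-bT=-\frac{c(v-v_2)(v-v_3)}{v},\qquad \mathcal DQ=R-T.
\end{equation}
The factorization holds because $v(c(x-q)-bT)$ is a quadratic in $v$ with roots $v_2,v_3$. Its constant term gives $b=cdv_2v_3/x_0$. Set
\[
g_i=\frac{cv_i^2}{x_0},\qquad
b_i=b-dg_i=\frac{cdv_i(v_j-v_i)}{x_0},\qquad
\alpha_i=\frac{h}{h-b_i}.
\]
Then $b_3<0<b_2<b$ and $0<\alpha_3<1<\alpha_2$. Since $b\le\min\{d,h\}$ and $g_2<g_3$,
\begin{equation}\label{exp}
\alpha_2g_2\le b/d\le1,\qquad \alpha_2g_2\le\alpha_3g_3.
\end{equation}
Finally, define
\[
L_i=\frac{P}{b_i}-Q,\qquad
Z_i=z\Bigl[\frac{R}{T_i}\Bigl(\frac{v_i}{v}\Bigr)^{g_i}\Bigr]^{\alpha_i}.
\]
The monomial $Z_i$ equals $z_i$ at $E_i$, and $\ln Z_i-\alpha_ib_iL_i$ is constant. From \eqref{PQ},
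\begin{equation}\label{L}
\mathcal DL_i=T_i-R-\frac{\delta_i}{z_i-z_j},\qquad
\mathcal D\,\frac{H(Z_i,\bar z)}{\alpha_ib_i}=(Z_i-\bar z)\,\mathcal DL_i
\end{equation}
for any constant $\bar z>0$. Combining \eqref{U} and \eqref{L}, for every number $m$,
\begin{equation}\label{master}
\mathcal DU_i+(m-z_i)\mathcal DL_i=(R-T_i)(z-m)-\frac{m-z_j}{z_i-z_j}\,\delta_i.
\end{equation}
For $m=Z_i$, the first term on the right is controlled as follows.

\begin{lemma}\label{lem:key}
We have $(R-T_i)(z-Z_i)\le k_iZ_i\delta_i/\Delta$, with positive constants satisfying $k_2<(b/d)^2$ and, if $\vartheta\le4$, $k_3<0.7$.
\end{lemma}

\begin{proof}
Drop the index from $\alpha_i$ and $g_i$. Let $\nu=v/v_i$ and $\chi=(\nu-1)^2/\nu$, so that $(\ln\nu)^2\le\chi$ and $T_i\chi=x_i\delta_i/(x_0v_i)$. With $A=\ln(R/T_i)$ and $B=g\ln\nu-A$,
\[
(R-T_i)(z-Z_i)=T_iZ_i\,f,\qquad f=(e^A-1)(e^{\alpha B}-1).
\]
If $AB\le0$, then $f\le0$. If $A,B<0$, then $f\le\alpha AB\le\alpha g^2\chi/4$. If $A,B>0$, then $\nu>1$ and we use $(e^s-1)(e^t-1)\le(e^{(s+t)/2}-1)^2$. For $i=2$, where $\alpha>1$ and $\alpha g\le1$, this gives
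\[
f\le\alpha^{-1}(\nu^{\alpha g/2}-1)^2\le\alpha g^2(\sqrt\nu-1)^2\le\alpha g^2\chi.
\]
For $i=3$, where $\alpha<1$, it gives $f\le(\nu^{g/2}-1)^2\le(x_0/v_3)^gg^2\chi/4$. We may therefore take
\[
k_2=\alpha_2g_2\,\frac{b_2}{d}\,\frac{x_2}{x_0},\qquad
k_3=\Bigl(\frac{x_0}{v_3}\Bigr)^{g_3}\frac{g_3^2x_3}{4x_0}.
\]
The bound on $k_2$ follows from \eqref{exp}. With $n=v_3/x_0$ we have $g_3=\vartheta n^2$. For $\vartheta\le4$,
\begin{equation}\label{g3}
(x_0/v_3)^{g_3}=e^{\vartheta n^2\ln(1/n)}\le e^{2/e}<2.1,
\end{equation}
so $k_3<2.1\cdot4n^4(1-n)\le8.4\cdot256/3125<0.7$.
\end{proof}

Consequently, the function $V_2=U_2+H(Z_2,z_2)/(\alpha_2b_2)$ satisfies
\begin{equation}\label{V2}
\mathcal DV_2\le-\bigl((1-k_2)Z_2-z_3\bigr)\,\delta_2/\Delta.
\end{equation}

\subsection{Global stability of the immune control equilibrium $E_2$}

\begin{theorem}\label{thm:global}
Assume \eqref{H}. (i) For $\tau=0$, all positive solutions converge to $E_2$ if and only if $z_3\le0$. (ii) If \eqref{D} holds, then all positive solutions converge to $E_2$ for every $\tau\ge0$.
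\end{theorem}

\begin{proof}
We first show that eventually $x<x_0$. This inequality persists once it holds. If it never holds, then $\dot x\le-x_0y$, so $y$ is integrable and $w,z\to0$. The positive integrable function $y(t)+\int_{t-\tau}^txy$ has derivative $y(x-a-z)$. This is eventually positive because $x_0>a$, a contradiction.

(i) If $z_3>0$, then $E_3$ is a positive solution that does not tend to $E_2$. If $z_3\le0$, then $V_2$ is nonincreasing by \eqref{V2}. Hence $y,v,z,Z_2$ stay in compact subsets of $(0,\infty)$, and so do $w$ and $x$. By LaSalle's principle, $\delta_2=0$, that is, $x=x_2$, on the $\omega$-limit set. The equations for $x,y,z$ then give $y=y_2$, $z=z_2$ and $w=w_2$ there.

(ii) Let $I=xy$ and $I_\tau=I(t-\tau)$. We add the usual integral term \cite{LS,McC} and a function of $x$:
\[
\mathcal V=V_2+T_2\int_{t-\tau}^tH\bigl(I(s),x_2y_2\bigr)\,\mathrm ds+M(x),\qquad
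M'(x)=\frac{z_3\delta_2}{\Delta x},\quad M(x_2)=0.
\]
The delay adds $T_2(1-y_2/y)(I_\tau-I)$ to $\dot V_2$. Together with the derivative of the integral term, this equals
\[
H(x,x_2)-H(I_\tau/y,x_2)\le H(x,x_2)\le(x-x_2)^2/x.
\]
Since $\dot x=x(1/T-y)$, we have $\dot M=z_3\delta_2(1/T-y)/\Delta$. Also $\delta_2/T=x_0(x-x_2)^2/(v_2x)$. Thus \eqref{V2} yields
\[
\dot{\mathcal V}\le-(1-k_2)\frac{yZ_2\delta_2}{\Delta}
+\Bigl(1+\frac{z_3x_0}{\Delta v_2}\Bigr)\frac{(x-x_2)^2}{x},
\]
and the last term is nonpositive by \eqref{D}. Furthermore,
\[
\frac{\mathrm d}{\mathrm dx}\Bigl(\frac{H(v,v_2)}d+M\Bigr)
=\frac{x-x_2}{dv}\Bigl(1+\frac{z_3}{\Delta}\,\frac{x_0(x-x_2)}{v_2x}\Bigr),
\]
where the last factor is at least $1+z_3/\Delta=z_2/\Delta>0$. So $H(v,v_2)/d+M$ is nonnegative and tends to infinity as $v\to0$. The solution again stays in a compact set, and we conclude as in (i) by the invariance principle for delay equations \cite{HVL}.
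\end{proof}

\subsection{Convergence in the bistable case}

When $z_3>0$, the estimate \eqref{V2} is useful only where $Z_2$ is large. Its analogue at $E_3$ works where $Z_3$ is small. We join the two through a third function.

\begin{theorem}\label{thm:bi}
Let $\tau=0$ and assume \eqref{H}, $z_3>0$ and \eqref{S}. Then every positive solution converges to $E_1$, $E_2$ or $E_3$. The first two are asymptotically stable, and the initial data attracted by $E_3$ form a set of measure zero.
\end{theorem}

\begin{proof}
Put $\varepsilon=v_2/v_3\le1/10$, $\Lambda=e^{3\vartheta/2}+3>4$ and $\hat z=(z_2+z_3)/2$. By \eqref{S},
\begin{equation}\label{sep}
T_2\ge3\Lambda T_3,\qquad \tfrac32\Lambda z_3\le\hat z\le\tfrac{13}{24}z_2,\qquad
\Delta/2\le\hat z\le\Delta.
\end{equation}
We work in $\mathcal O=\{x,y,w,z>0,\ x+y<x_0\}$.

\emph{Step 1: three functions.}
Let $\kappa=v_3/(c\Delta)$ and $\Omega=\kappa P-y$. From \eqref{basic}, \eqref{PQ} and $T_2-T_3=x_0\Delta/(dv_2v_3)$,
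\[
\mathcal D\Omega=z-z_3-\frac{\delta_3}{T_2-T_3}.
\]
The quantity
\[
\Gamma=\frac{Rz}{\hat z}\Bigl(\frac{x_0}{v}\Bigr)^{b/d}e^{(x_0-y)/\kappa}\ \ge\ \frac{Rz}{\hat z}
\]
is a constant multiple of $e^{\Omega/\kappa}$. Set
\[
\Theta^*=T_3+\tfrac12(1-\varepsilon)(T_2-T_3),\qquad
\Theta=\min\bigl\{\Theta^*,\max\{\Gamma,\Lambda T_3\}\bigr\},
\]
and note that $\Lambda T_3<0.45\,T_2\le\Theta^*<T_2$. Let $\Psi(\Omega)$ be the increasing convex function with $\Psi'=\Theta-T_3$ that vanishes where $\Gamma=T_3$. Let $\Psi^*\le\Psi$ be the affine function that agrees with $\Psi$ where $\Gamma\ge\Theta^*$. With $U=U_3+\frac12\Delta L_3$, define the $C^1$ functions
\begin{align*}
V_A&=U+\frac{H(\min\{Z_3,\hat z\},\hat z)}{\alpha_3b_3},\qquad\qquad
V_B=U-\Psi,\\
V_C&=U-\Psi^*+(T_2-\Theta^*)(y-x_0)+\frac{H(\min\{Z_2,\hat z\},\hat z)}{\alpha_2b_2},\\
N&=\frac{H(\max\{Z_2,\hat z\},\hat z)}{\alpha_2b_2}.
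\end{align*}
Our Lyapunov function is $V=\min\{V_A,V_B,V_C\}+N$. Call one of $V_A,V_B,V_C$ \emph{active} where it attains the minimum. Because $b_3<0$ and $y<x_0$,
\begin{align}
\Gamma<T_3&\ \Longrightarrow\ V_A<V_B,\label{o1}\\
\Gamma>T_3,\ Z_3\ge\hat z&\ \Longrightarrow\ V_B<V_A,\label{o2}\\
\Gamma\ge\Theta^*,\ Z_2\ge\hat z&\ \Longrightarrow\ V_C<V_B.\label{o3}
\end{align}
By \eqref{master} with $i=3$ and $m=\hat z$,
\begin{equation}\label{VB}
\mathcal DV_B=(R-\Theta)(z-\hat z)-(\Theta-T_3)(\hat z-z_3)
-\Bigl(\frac12-\frac{\Theta-T_3}{T_2-T_3}\Bigr)\delta_3.
\end{equation}

\emph{Step 2: $\mathcal DN\le0$ where $V_A$ or $V_B$ is active.}
If $\mathcal DN>0$, then $Z_2>\hat z$ and $R<T_2$ by \eqref{L}. Using \eqref{exp},
\[
\hat z<Z_2\le z(R/T_2)(x_0/v)^{b/d}\le\hat z\,\Gamma/T_2,
\]
so $\Gamma>T_2$. The ratio $Z_3/Z_2$ depends only on $R$ and $v$, and is nonincreasing in both because $\alpha_3<\alpha_2$ and $\alpha_2g_2\le\alpha_3g_3$. Evaluating it at $R=T_2$, $v=x_0$ and using \eqref{g3} and \eqref{sep}, we find
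\[
Z_3/Z_2\ge\bigl[(T_2/T_3)(v_3/x_0)^{g_3}\bigr]^{\alpha_3}>1.
\]
Hence $V_C<V_B<V_A$ by \eqref{o2} and \eqref{o3}.

\emph{Step 3: $V_A$ is active.}
Put $m=\min\{Z_3,\hat z\}$. We claim that
\[
(R-T_3)(z-m)\le k_3m\,\delta_3/\Delta.
\]
For $Z_3\le\hat z$ this is Lemma~\ref{lem:key}. Suppose that $Z_3>\hat z$ and that the left side is positive. The case $R>T_3$, $z>\hat z$ gives $\Gamma>T_3$ and is excluded by \eqref{o2}. So $R<T_3$, and
\[
(T_3-R)(\hat z-z)\le(\hat z/Z_3)(T_3-R)(Z_3-z).
\]
The claim follows again from Lemma~\ref{lem:key}. Now \eqref{master} gives
\[
\mathcal DV_A\le-(z_2-1.7\hat z)\,\delta_3/\Delta,
\]
and $z_2-1.7\hat z>0$ by \eqref{sep}.

\emph{Step 4: $V_B$ is active.}
We show that $\mathcal DV_B<0$. By \eqref{o1}, $\Gamma\ge T_3$, so $\Theta\le\Lambda\Gamma$. Let $\eta=5/(3\Lambda)<5/12$ and $r^2=Rz/(\Theta\hat z)$ with $r>0$. Since $T_3/\Theta+z_3/\hat z\le\eta$, formula \eqref{VB} gives
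\begin{equation}\label{VB2}
\frac{\mathcal DV_B+\varepsilon\delta_3/2}{\Theta\hat z}
\le\Bigl(\frac R\Theta-1\Bigr)\Bigl(\frac z{\hat z}-1\Bigr)-1+\eta
\le r^2-2r+\eta.
\end{equation}
There are three cases.

(a) Let $r\le1$ and $v<\varepsilon^2v_3$. Then
\[
\frac{\varepsilon\delta_3}2>\frac{x_0(1-\varepsilon^2)^2}{2d\varepsilon}
>0.49\,T_2\Delta>\eta\,\Theta\hat z,
\]
which suffices.

(b) Let $r\le1$ and $v\ge\varepsilon^2v_3$. With $n=v_3/x_0$ we have $b/d=\vartheta\varepsilon n^2$ and $x_0/\kappa=\vartheta(1-\varepsilon)$. Therefore
\[
\ln\frac{\Gamma\hat z}{Rz}
\le\vartheta\Bigl(\varepsilon n^2\ln\frac1{\varepsilon^2n}+1-\varepsilon\Bigr)
\le\vartheta\Bigl(1+2\varepsilon\ln\frac1\varepsilon\Bigr)<\ln\Lambda.
\]
It follows that $r\ge1/\Lambda$, and $r^2-2r+\eta\le\Lambda^{-2}-(3\Lambda)^{-1}<0$.

(c) Let $r>1$. Then $\Gamma>\Theta$, so $\Theta=\Theta^*$. If $\mathcal DV_B\ge0$, then \eqref{VB2} forces $R>\Theta^*$ and $r^2\ge(1+\sqrt{7/12})^2>3$. We have $\alpha_2\le9/8$, $g_2=\vartheta(v_2/x_0)^2$ and $v_2/x_0<1/10$. Thus
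\[
\frac{Z_2}{\hat z}\ge r^2\Bigl(\frac{\Theta^*}{T_2}\Bigr)^{\alpha_2}
\Bigl(\frac{v_2}{x_0}\Bigr)^{\alpha_2g_2}
>3\cdot0.45^{9/8}\cdot10^{-0.045}>3\cdot0.4\cdot0.9>1.
\]
By \eqref{o3}, $V_B$ is not active, a contradiction.

\emph{Step 5: $V_C$ is active.}
Substituting the definitions shows that
\[
(T_2-\Theta^*)(x-a-\hat z)-(\Theta^*-T_3)\frac\Delta2
=\frac{x_0(1-\varepsilon)}{2d}\Bigl(2-(1+\varepsilon)\frac v{v_2}\Bigr)
=\frac{\varepsilon\delta_3-\delta_2}2.
\]
Together with \eqref{VB} for $\Theta=\Theta^*$, this gives
\[
\mathcal D\bigl(U-\Psi^*+(T_2-\Theta^*)y\bigr)=(R-T_2)(z-\hat z)-\delta_2/2.
\]
Hence $\mathcal D(V_C+N)=\mathcal DV_2$ by \eqref{L} and \eqref{master}. Since $V_C\le V_B\le U-\Psi^*$,
\[
H(\min\{Z_2,\hat z\},\hat z)\le\alpha_2b_2(T_2-\Theta^*)x_0
=\alpha_2\vartheta(1-\varepsilon^2)\frac\Delta2\le\frac98\vartheta\hat z.
\]
So $Z_2\ge\hat z\,e^{-1-9\vartheta/8}$. The arithmetic--geometric mean inequality gives $\Lambda\ge(4/\sqrt3)\,e^{9\vartheta/8}$, and \eqref{sep} then gives $Z_2\ge(2\sqrt3/e)z_3>1.25\,z_3$. Also $k_2<(\vartheta\varepsilon)^2\le0.16$. By \eqref{V2},
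\[
\mathcal D(V_C+N)\le-0.05\,z_3\delta_2/\Delta.
\]

Along a solution in $\mathcal O$, the minimum is locally Lipschitz, and its derivative equals that of an active function almost everywhere. By Steps 2--5, $V$ is nonincreasing. It can be constant only if $x\equiv x_2$ or $x\equiv x_3$, that is, only at $E_2$ or $E_3$.

\emph{Step 6: boundedness.}
Fix a positive solution, and let $C$ denote constants independent of $t$. Since $a\ge d$,
\begin{equation}\label{sum}
\dot x+\dot y\le d(x_0-x-y)-yz.
\end{equation}
Thus $x$, $y$, $\dot w/w$ and $\int_t^{t+1}yz$ are bounded. For $s\in[t,t+1]$, the last equation of \eqref{sc} gives $z(s)\ge C^{-1}w(t)\int_t^sy$. Multiplying by $y(s)$ and integrating yields $\int_t^{t+1}y\le Cw(t)^{-1/2}$. Hence
\[
w(t+1)\le w(t)\exp\bigl(Cw(t)^{-1/2}-b\bigr),
\]
so $w$ and then $z$ are bounded.

\emph{Step 7: the limit set.}
Let $\omega$ be the compact, connected, invariant limit set of the solution. If $yw>0$ on $\omega$, then $\omega\subset\mathcal O$ by invariance and \eqref{sum}. In that case $V$ is constant on $\omega$, so $\omega=\{E_2\}$ or $\omega=\{E_3\}$.

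Otherwise $\omega$ contains a point with $y>0$ and $w=0$. Indeed, if $\omega$ meets $\{y=0\}$, it contains the hyperbolic equilibrium $E_0$, and $\omega\ne\{E_0\}$ because $x_0>a$. By the Butler--McGehee lemma \cite{SW}, $\omega$ then contains another point of the unstable manifold of $E_0$, and there $y>0$ and $w=0$.

On the orbit of such a point, $x<x_0$ and
\[
\mathcal D\Bigl(\frac{H(y,y_1)}{y_1}+\frac{H(v,x_0-a)}{d}+\frac zh\Bigr)
=-\frac{x_0(x-a)^2}{dv(x_0-a)}-\frac z{y_1}.
\]
So this orbit tends to $E_1$, and $E_1\in\omega$. The eigenvalues at $E_1$ are $-h$, $cy_1(a-q)-b$ and the roots of $s^2+(d+y_1)s+ay_1$. They all have negative real part, since $a<x_3$. Therefore $\omega=\{E_1\}$.

The remaining assertions follow from Theorem~\ref{thm:local} and the stable manifold theorem.
\end{proof}

\section{Control problem with state and control delays}\label{sec:control}

We return to the original variables. Following \cite{RST}, a therapy $u$ acts after a pharmacological delay $\xi\ge0$:
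\begin{equation}\label{ctrl}
\begin{cases}
\dot x=\lambda-dx-(1-u(t-\xi))\beta xy,\\
\dot y=(1-u(t-\xi))\beta x(t-\tau)y(t-\tau)-ay-pyz,\\
\dot w=cxyw-cqyw-bw,\\
\dot z=cqyw-hz.
\end{cases}
\end{equation}
Admissible controls are measurable, vanish for $t<0$, and satisfy $0\le u\le u_{\max}$, where $u_{\max}\le1$ is the efficacy of the drug. A therapy is \emph{finite} if it vanishes after some time. It \emph{succeeds} from given initial data if the solution converges to the drug-free equilibrium $E_2$.

Call a dose $\bar u\in[0,1)$ \emph{priming} if the model with infection rate $(1-\bar u)\beta$ satisfies \eqref{H} together with \eqref{D}, or with $z_3\le0$ when $\tau=0$. Under \eqref{H}, Lemma~\ref{lem:dose} provides a dose that is priming for all delays.

Withdrawing a drug gradually along a branch of stable equilibria is an idea of Shim, Jo, Chang and Seo \cite{SJCS}. Theorem~\ref{thm:global} adds that a priming dose brings every positive solution to this branch.

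\begin{theorem}\label{thm:therapy}
Assume \eqref{H}, let $\tau,\xi\ge0$, and let $\bar u\le u_{\max}$ be a priming dose. For every compact set $K$ of positive initial data there is one finite therapy that succeeds from all of $K$. It can be chosen (i) as a nonincreasing step function starting at $\bar u$, or (ii) with values in $\{0,u_{\max}\}$ and finitely many switchings.
\end{theorem}

\begin{proof}
(i) Let $E_2(s)$ be the immune control equilibrium at the constant dose $s\in[0,\bar u]$. By Lemma~\ref{lem:dose} and Theorem~\ref{thm:local}, it is exponentially stable and continuous in $s$. Exponential estimates for the linearization persist under small changes of the coefficients, and the nonlinear terms are uniformly of second order. By compactness there is $\rho>0$ such that, for every $s$, the ball of radius $\rho$ about $E_2(s)$ lies in its basin.

Choose $\bar u=s_0\ge s_1\ge\dots\ge s_k=0$ with $|E_2(s_l)-E_2(s_{l+1})|<\rho/2$. At time $\xi$, the states issued from $K$ form a compact set of positive data. By Theorem~\ref{thm:global}, this set lies in the basin of $E_2(s_0)$. An asymptotically stable equilibrium attracts compact subsets of its basin uniformly. So we can hold the dose $s_0$ until all the states are within $\rho/2$ of $E_2(s_0)$. They then lie in the basin of $E_2(s_1)$, and we repeat. At some finite time $t_f$ the drug has ceased to act and all states are within $\rho/2$ of $E_2$.

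(ii) Divide the treatment period into short intervals. On each one, replace the control from (i) by an on--off pulse with the same mean. As the mesh tends to zero, these controls converge weak-$*$ to the original one. The solutions are uniformly bounded and equi-Lipschitz on $[0,t_f]$, and \eqref{ctrl} is affine in $u$. By the Arzel\`a--Ascoli theorem and uniqueness, they converge uniformly on $[0,t_f]$, and uniformly over $K$. For a fine mesh, all states at time $t_f$ are within $\rho$ of $E_2$.
\end{proof}

Without incubation delay, the efficacy required in Theorem~\ref{thm:therapy} is the least possible.

\begin{theorem}\label{thm:sharp}
Assume \eqref{H}, let $\tau=0$ and $\xi\ge0$, and put
\[
u_*=\max\Bigl\{0,\ 1-\frac{a}{\beta x^-}\Bigr\}.
\]
(i) If $u_{\max}\ge u_*$, then Theorem~\ref{thm:therapy} applies with $\bar u=u_*$. (ii) If $u_{\max}<u_*$, then for any $x(0)\ge0$ and $y(0)>0$ there is $\sigma>0$ such that, whenever $w(0)+z(0)<\sigma$, we have $w,z\to0$ under every admissible control, finite or not.
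\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:dose}, the dose $u_*$ is priming.

(ii) Let $\beta_m=(1-u_{\max})\beta$, so that $a/\beta_m<x^-$. The quadratic $\Phi(x)=c(x-q)(\lambda-dx)/a$ increases on $(-\infty,x^-]$, and $\Phi(x^-)=b$. Hence $\Phi(a/\beta_m)=b-2\gamma$ with $\gamma>0$.

The constants below depend on $x(0)$ and $y(0)$, but not on $u$, $w(0)$ or $z(0)$. In particular, $x$ and $y$ are uniformly bounded. Suppose that $z\le\epsilon\le1$ on $[0,t]$, where $t\ge1$. Write $\langle\cdot\rangle$ for the mean over $[0,t]$, and let $\theta=\epsilon+1/t$. Averaging $\dot y/y\ge\beta_mx-a-p\epsilon$ gives
\[
\langle x\rangle\le a/\beta_m+O(\theta).
\]
The equation $\dot x+\dot y=\lambda-dx-ay-pyz$ does not contain the control. We average it, first as it stands and then after multiplication by $x+y-\langle x+y\rangle$:
\begin{gather*}
d\langle x\rangle+a\langle y\rangle=\lambda+O(\theta),\\
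d\operatorname{Var}x+a\operatorname{Var}y+(a+d)\operatorname{Cov}(x,y)=O(\theta).
\end{gather*}
Thus $\operatorname{Cov}(x,y)\le O(\theta)$, and
\[
\langle cy(x-q)\rangle\le\Phi(\langle x\rangle)+O(\theta)\le b-2\gamma+O(\theta).
\]
Fix $\epsilon$ small. Then $w(t)\le Cw(0)e^{-\gamma t}$ for as long as $z\le\epsilon$, the bound being immediate for $t\le1$. It follows that $z(t)\le z(0)+C'w(0)$ on the same interval. For small $\sigma$, $z$ therefore never reaches $\epsilon$. So $w\to0$, and then $z\to0$.
\end{proof}

\section{Numerical example}\label{sec:example}

Table~\ref{tab} lists the values of \cite{WN}. Apart from $q$ and $b$, which do not occur in the simplified model, they are also those of \cite{RST}. The untreated infection rate is $\beta=0.5$, and constant doses give smaller values.

\begin{table}[htbp]
\centering
\begin{tabular}{c|cccccccc}\hline
Parameter & $\lambda$ & $d$ & $a$ & $p$ & $c$ & $q$ & $b$ & $h$\\ \hline
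Value & $1$ & $0.1$ & $0.2$ & $1$ & $0.1$ & $0.5$ & $0.01$ & $0.1$\\ \hline
\end{tabular}
\caption{Values of the parameters other than $\beta$.}\label{tab}
\end{table}

Here $x^\pm=(10.5\pm\sqrt{89.45})/2$, so $a/x^+\approx0.02004$ and $a/x^-\approx0.38380$.

\begin{corollary}
For the values in Table~\ref{tab}, every positive solution converges
\begin{enumerate}
\item[(i)] to $E_2$, if $a/x^+<\beta\le0.25$ and $\tau\ge0$;
\item[(ii)] to $E_2$, if $a/x^+<\beta\le a/x^-$ and $\tau=0$;
\item[(iii)] to $E_1$, $E_2$ or $E_3$, if $a/x^-<\beta\le0.5$ and $\tau=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Equation \eqref{roots} is $x^2-(10.5-\beta)x+5=0$. Hypothesis \eqref{H} holds at $\beta=0.5$, and hence on $(a/x^+,0.5]$ by Lemma~\ref{lem:dose}. That lemma and Theorem~\ref{thm:global} give (ii).

In case (i), $x_3<0.52$. The left side of \eqref{D} exceeds $2.8$, and the right side is at most $(10-x_2)(10-x_3)=10\beta\le2.5$.

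In case (iii), $\vartheta=1/\beta\in[2,2.61]$, $x_3<0.5279$ and $x_2>9.472$. The first four conditions of \eqref{S} follow. Next,
\[
\frac{y_3}{y_2}=\frac{x_2-q}{x_3-q}>320>3e^{3\vartheta/2}+9,\qquad
\frac{z_2}{z_3}>\frac{9.472-0.2\vartheta}{0.5279-0.2\vartheta}.
\]
At $\vartheta=2$ the last fraction exceeds $70>3e^3+9$. Its logarithmic derivative exceeds $3/2$ on $[2,2.61]$, so it stays above $3e^{3\vartheta/2}+9$. Theorem~\ref{thm:bi} applies.
\end{proof}

For $\beta=0.5$, any dose between $0.5$ and $0.95$ is therefore priming for every delay, including the value $\tau=10$ used in \cite{RST}. For $\tau=0$, the threshold of Theorem~\ref{thm:sharp} is $u_*\approx0.2324$.

\section{Conclusion}\label{sec:conc}

Under \eqref{H} and without delay, immune control in the Wodarz--Nowak model is globally attractive whenever it is the only positive equilibrium. If there is a second one and \eqref{S} holds, almost every positive solution ends in immune control or in loss of the CTL response, and none oscillates persistently. This covers the original parameter values.

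Under \eqref{H}, for any delays, a priming dose followed by a finite taper produces permanent control from any given compact set of positive data, and so does a finite bang-bang schedule. Without incubation delay, the efficacy needed for this is exactly $u_*$, whether or not interruptions are allowed.

We have not proved convergence under \eqref{H} alone, and three questions remain: (i) whether Theorem~\ref{thm:bi} holds without \eqref{S}, in particular when $E_2$ and $E_3$ are close; (ii) whether all positive solutions converge for $\tau>0$ when \eqref{D} fails; (iii) whether an incubation delay allows interruptions to succeed from all positive data at an efficacy below $u_*$.

\end{document}
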